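# Single-Letter Programs for Rate-Cost Tradeoffs in Finite Controlled Markov Systems: Sharp Error Bounds and Limits of Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In machine maintenance, queueing, and remote tracking, the next state depends on the current state as well as on the action. When the controller is reached through a rate-limited link, the tradeoff between rate and cost is governed by a limit $F(D)$ of directed-information minimizations of growing size. Atay, Chandrasekaran, and Kostina reduced this limit to a single-letter convex program for static systems and asked about controlled Markov systems. We treat all time-invariant controlled Markov systems with finite alphabets, at every cost above the minimum, with no ergodicity assumption. Suppose that the transition matrix of each action has rank at most $r+1$. For $r\ge1$, a single-letter convex program with an $N$-valued auxiliary variable determines $F(D)$ to within $C_rN^{-2/r}$, where $C_r$ depends only on $r$. For $r=0$, the program is exact and reduces to the static formula. The order $N^{-2/r}$ is the best that an $N$-valued auxiliary variable can attain in the worst case. We also give an exact convex formula for a non-static family. Finally, we exhibit a system with two states and two actions whose rate-cost function has infinitely many phase transitions, and therefore has no exact constant-size formula built from arithmetic, logarithms, and optimization.

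## I. Introduction

Most controlled systems retain part of their state from one step to the next. A worn machine stays worn until it is repaired, and a queue keeps the jobs that were not served. The standard model is the *controlled Markov system*, in which the state $X_t$ and action $U_t$ satisfy

$$P_{X_{t+1}\mid X_{[t]},U_{[t]}}=W(\cdot\mid X_t,U_t),\qquad t\ge1, \tag{1}$$

for a known kernel $W$. If the controller learns the state through a communication link, one asks how much information is needed to keep the average cost below a level $D$.

Atay, Chandrasekaran, and Kostina [1] answered this question for *static time-invariant control* (STIC) systems, in which $W(\cdot\mid x,u)=Q(\cdot\mid u)$. Their main theorem expresses the rate-cost function as

$$F(D)=\min\big\{I(X;U\mid U'):\ \mathbb E[c(X,U)]\le D,\ P_U=P_{U'},\ P_{X\mid U'}=Q\big\}. \tag{2}$$

They proposed extending this reduction to (1), or finding computable bounds where no exact formula is available.

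The difficulty is one of prediction. In a STIC system, the last action determines the conditional law of the next state. Under (1), this law can depend on the entire action history. We show that a quantized version of it can take the place of $U'$ in (2), and we determine the worst-case order of the resulting error.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $X_{[n]}=(X_1,\dots,X_n)$. Logarithms are natural. Relative entropy is $\mathrm{KL}(\cdot\|\cdot)$, the point mass at $x$ is $\delta_x$, and $H(b)$ is the binary entropy when $b\in[0,1]$. A minimum over an empty set is $+\infty$.

### A. Formal problem setup

A *system* consists of finite alphabets $\mathcal X,\mathcal U$, a kernel $W$ as in (1), an initial law $P_1$, and a cost $c:\mathcal X\times\mathcal U\to[0,\infty)$. A causal policy is a sequence of kernels $P_{U_t\mid X_{[t]},U_{[t-1]}}$. Its directed information is

$$I(X_{[n]}\to U_{[n]})=\sum_{t=1}^n I(X_{[t]};U_t\mid U_{[t-1]}).$$

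Minimizing over causal policies, define

$$F^{(n)}(D)=\min\Big\{\tfrac1nI(X_{[n]}\to U_{[n]}):\ \tfrac1n\sum_{t=1}^n\mathbb E[c(X_t,U_t)]\le D\Big\},\qquad F(D)=\lim_{n\to\infty}F^{(n)}(D). \tag{3}$$

By [2], $F^{(n)}(D)$ determines the least prefix-free coding rate up to an additive logarithmic term. Our results concern the informational quantity $F$.

After action $u$, any prediction of the next state lies in the polytope

$$K_u=\operatorname{conv}\{W(\cdot\mid x,u):x\in\mathcal X\}.$$

We call $r=\max_u\dim K_u$ the *dimension* of the system. It is one less than the largest rank of the transition matrices, so $r\le|\mathcal X|-1$. The STIC systems are exactly those with $r=0$.

Without ergodicity, the initial law can matter. Let $\mathcal R$ be the set of distributions on $\mathcal X$ of the form

$$P_1+\sum_{x,u}\xi(x,u)\big(W(\cdot\mid x,u)-\delta_x\big),\qquad \xi\ge0. \tag{4}$$

This set is a polytope. It contains $P_{X_t}$ for every policy and every $t$, as one sees by taking $\xi=\sum_{i<t}P_{X_i,U_i}$.

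### B. Contributions

Attach to the action an auxiliary variable $V\in[N]$, and write $S=(U,V)\in\mathcal S=\mathcal U\times[N]$. Let $\mathcal P_N(D)$ be the polytope of laws $P_{S',X,S}$ on $\mathcal S\times\mathcal X\times\mathcal S$ satisfying

$$\mathbb E[c(X,U)]\le D, \tag{5a}$$

$$P_{S',X}(s,x)=\sum_{\bar x}P_{X,S}(\bar x,s)\,W(x\mid\bar x,u)\quad\text{for all }x\text{ and }s=(u,v), \tag{5b}$$

$$P_X\in\mathcal R. \tag{5c}$$

Let $D_{\min}$ be the least $D$ for which this set is nonempty. We will see that it does not depend on $N$ and equals the optimal long-run cost with unlimited communication.

A *dictionary of size $N$* is a family $q=(q_s)_{s\in\mathcal S}$ of distributions on $\mathcal X$. Its *radius* is

$$\varepsilon(q)=\max_u\ \sup_{b\in K_u}\ \min_{v\in[N]}\mathrm{KL}(b\,\|\,q_{(u,v)}).$$

Consider the two single-letter programs

$$F_N(D)=\min_{P\in\mathcal P_N(D)}I(X;S\mid S'),\qquad G_q(D)=\min_{P\in\mathcal P_N(D)}J_q(P), \tag{6}$$

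where

$$J_q(P)=\mathbb E[-\log q_{S'}(X)]-H(X\mid S,S')=I(X;S\mid S')+\mathbb E\,\mathrm{KL}(P_{X\mid S'}\|q_{S'}). \tag{7}$$

The first expression in (7) is a linear term minus a concave one. Hence $J_q$ is convex and lower semicontinuous, and $G_q$ is a convex program.

**Theorem 1.** *For every system and every $D>D_{\min}$, the limit in (3) exists, and every dictionary $q$ of size $N$ satisfies*

$$F(D)\le F_N(D)\le G_q(D)\le F(D)+\varepsilon(q). \tag{8}$$

*If $r=0$, some dictionary of size $1$ has radius $0$. If $r\ge1$, then for every $N$ some dictionary of size $N$, depending only on $W$, has*

$$\varepsilon(q)\le C_rN^{-2/r}, \tag{9}$$

*where $C_r$ depends only on $r$. In particular, $F(D)=\lim_{N\to\infty}F_N(D)$.*

Given $r$, the error bound is independent of the alphabet sizes, the cost, and the mixing time. The cost constraint is not relaxed.

Theorem 1 contains (2). For $r=0$ and $N=1$, constraint (5b) says that $P_{U'}=P_U$ and $P_{X\mid U'}=Q$. Constraint (5c) then holds automatically, with $\xi(x,u)=P_1(x)P_U(u)$.

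*Remark 1 (The endpoint).* At $D=D_{\min}$, every finite-horizon problem may be infeasible, even for a STIC system. An example is $c(x,u)=x$ with $X_1=1$ and $X_t=0$ for $t\ge2$. By compactness and lower semicontinuity, $F_N$ and $G_q$ are right-continuous. Thus (8) extends to $D_{\min}$ if $F$ is interpreted there as its right limit.

The next theorem shows that (9) has the best possible worst-case order, even for the tighter program $F_N$. Let

$$\Gamma_N=\sup_{D>D_{\min}}\big[F_N(D)-F(D)\big].$$

**Theorem 2.** *Fix $r\ge1$.*

1. *There is $c_r>0$ such that, for every $N$, some system of dimension $r$ has $\Gamma_N\ge c_rN^{-2/r}$.*
2. *For every $\eta>0$, there are a single system of dimension $r$ and a constant $c_{r,\eta}>0$ such that $\Gamma_N\ge c_{r,\eta}N^{-2/r-\eta}$ for all $N$.*

One might still hope for an exact formula of a different shape. Say that a function of $D$ has a *constant-size formula* if its graph is first-order definable over the reals using $+,\times,<,\exp$, and real constants. This includes every finite nesting of infima and suprema of entropic expressions, under entropic or polynomial constraints, on fixed finite alphabets. The formula and its auxiliary alphabets may depend on the system.

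Both outcomes occur among the *lazy* kernels

$$W(\cdot\mid x,u)=\lambda_u\delta_x+(1-\lambda_u)Q_u,\qquad 0\le\lambda_u<1. \tag{10}$$

The STIC kernels are the case $\lambda_u\equiv0$.

**Theorem 3.**

1. *Suppose that $Q_u=Q$ for all $u$ in (10). For every cost and every $D>D_{\min}$, the rate-cost function is given by the convex program*

$$F(D)=F_1(D)=\min_{P_{X,U}}\big\{H(X^+\mid U)-H(X\mid U):\ \mathbb E[c(X,U)]\le D,\ P_{X^+}=P_X\big\}, \tag{11}$$

   *where $X^+\sim W(\cdot\mid X,U)$.*

2. *Let $\mathcal X=\mathcal U=\{0,1\}$, $c(x,u)=\mathbf 1\{x\ne u\}$, and*

$$\lambda_0=\tfrac12,\quad Q_0=\mathrm{Bernoulli}(\tfrac15),\qquad\lambda_1=0,\quad Q_1=\delta_0. \tag{12}$$

   *For every initial law, $F$ fails to be twice differentiable at infinitely many points of $(0,\frac15)$. Consequently, $F$ has no constant-size formula.*

### C. Related work

*Rate-limited control.* Constant-size characterizations are known for linear quadratic Gaussian control [3], [4] and for STIC systems [1]. For finite Markov decision processes, Tanaka, Sandberg, and Skoglund [5] obtain upper bounds by keeping a finite window of past actions. Their programs are nonconvex in general. He, Charalambous, and Stavrou [6], [7] develop approximate dynamic programming methods. We know of no bound like (9), or matching lower bound, in this literature. Our time-averaging step follows [1], and (5c) comes from the linear programming theory of multichain decision processes [8].

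*Rational inattention.* Steiner, Stewart, and Matějka [9] and Miao and Xing [10] study dynamic decisions with information costs. Section V uses the posterior-based approach of [10], including the convexity of the difference between predictive and posterior entropy. Formula (11) is related to the Markovian solutions in that literature, and to the treatment of the binary symmetric Markov source in [11].

*Finite summaries of the past.* The variable $S$ plays the role of a node in the $Q$-graph method of Sabag, Permuter, and Pfister [12], an analogy suggested in [1]. Blackwell [13] expressed hidden Markov entropy rates through the law of the belief. Marzen and Crutchfield [14] quantized this belief to obtain dimension-dependent upper bounds on the memory needed for prediction. Our lower bound must also allow the memory to carry extra information about the hidden state.

*Divergence covering.* Tang [15] studied covers of the probability simplex in relative entropy. Recent improvements appear in [16]. We need a bound in terms of affine dimension alone. Its proof uses self-concordant barriers [17] and a pairing of primal and dual volumes familiar from polytope approximation [18].

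*Nonexistence of formulas.* Agarwal [19] excluded certain finite-letter capacity formulas for Markov channels. We use Wilkie's o-minimality theorem [20]. Khan [21] recently used non-analyticity to exclude analytic formulas for a channel capacity, and o-minimality to show that this capacity has finitely many singularities.

Section II presents the steps behind Theorem 1, and Section III proves them. Sections IV and V prove Theorems 2 and 3, with one verification deferred to the Appendix.

## II. Main Steps in Proof of Theorem 1

We first pass from arbitrary policies to single-letter laws.

**Proposition 1 (Predictor quantization).** *For every $D$ and every dictionary $q$,*

$$G_q(D)\le\liminf_{n\to\infty}F^{(n)}(D)+\varepsilon(q).$$

*Proof sketch.* Label each action history by a dictionary entry close to its prediction of the next state. The policy is unchanged, so the cost is preserved and quantization errors do not propagate. Then average over time. The details are in Section III-B.

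Next we turn a single-letter law back into a policy.

**Proposition 2 (Realization).** *For every $P\in\mathcal P_N(D)$, some causal policy satisfies*

$$\frac1n\sum_{t=1}^n\mathbb E[c(X_t,U_t)]\to\mathbb E_P[c(X,U)],\qquad\limsup_{n\to\infty}\frac1nI(X_{[n]}\to U_{[n]})\le I_P(X;S\mid S').$$

*Proof sketch.* The flow $\xi$ in (4) steers the state to the law $P_X$ in finite expected time. From then on, use $P_{S\mid X,S'}$. The details are in Section III-C.

The last step supplies the dictionary.

**Proposition 3 (Divergence covering).** *Let $K$ be a polytope of distributions on a finite set, of affine dimension $r\ge1$. For every $N$, there are $q_1,\dots,q_N\in K$ with*

$$\sup_{b\in K}\min_i\mathrm{KL}(b\|q_i)\le C_rN^{-2/r},$$

*where $C_r$ depends only on $r$.*

*Proof sketch.* Cover $K$ by ellipsoids of the Fisher metric, regularized by a barrier. Their number is controlled by the volume of this metric, which we bound on dyadic layers near the boundary. The details are in Section III-D.

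*Remark 2 (An explicit dictionary).* A simpler construction suffices if the constant may depend on $d=|\mathcal X|$. Fix an integer $m\ge1$. For $b\in K_u$, put $\tilde q_x=(\lceil m\sqrt{b_x}\rceil/m)^2$ and let $q$ be its normalization. Two applications of $\log t\le t-1$ give

$$\mathrm{KL}(b\|q)\le\sum_{x:\tilde q_x>0}\frac{(b_x-\tilde q_x)^2}{\tilde q_x}\le\frac{4d}{m^2}.$$

The vector $\tilde q$ is determined by $dm$ affine inequalities in a space of dimension at most $r$, so it takes at most $(dm+1)^r$ values. For fixed $r$, this gives an explicit convex program of size polynomial in the alphabet sizes and the inverse accuracy.

## III. Proofs of Theorem 1 and Intermediate Propositions

### A. Proof of Theorem 1

Feasibility of (5) does not depend on $N$, because $V$ can be marginalized out or set to a constant. Proposition 1, applied with uniform dictionary entries, shows that $\mathcal P_N(D)$ is nonempty whenever cost $D$ is attainable at infinitely many horizons. Together with Proposition 2, this identifies $D_{\min}$ as the optimal long-run cost.

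Let $D>D_{\min}$. Choose $P$ attaining $F_N(D)$, and choose $P^0\in\mathcal P_N(D_{\min})$. For $\delta\in(0,1)$, the law $(1-\delta)P+\delta P^0$ satisfies (5) with cost strictly below $D$. The policy that Proposition 2 assigns to it is feasible in (3) for all large $n$. Let $\delta\downarrow0$. Continuity of conditional mutual information, (7), and Proposition 1 give

$$\limsup_nF^{(n)}(D)\le F_N(D)\le G_q(D)\le\liminf_nF^{(n)}(D)+\varepsilon(q). \tag{13}$$

If $K_u$ is a point, use that point as every entry for action $u$. Otherwise apply Proposition 3 to $K_u$. Taking $C_r$ nondecreasing in $r$ gives the stated radii. Thus $\varepsilon(q)$ can be made arbitrarily small, and (13) proves both the existence of the limit and (8). ∎

### B. Proof of Proposition 1

We may assume that the right-hand side is finite. Take an optimal policy for a feasible horizon $n\ge2$, and generate one further state $X_{n+1}$. The predictor

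$$B_{t+1}:=P_{X_{t+1}\mid U_{[t]}}=\sum_x\mathbb P[X_t=x\mid U_{[t]}]\,W(\cdot\mid x,U_t)$$

lies in $K_{U_t}$. We can therefore choose $V_t$, as a function of $U_{[t]}$, so that $S_t=(U_t,V_t)$ satisfies $\mathrm{KL}(B_{t+1}\|q_{S_t})\le\varepsilon(q)$.

For $2\le t\le n$, this gives

$$\mathbb E[-\log q_{S_{t-1}}(X_t)]\le H(X_t\mid U_{[t-1]})+\varepsilon(q).$$

Also $H(X_t\mid S_t,S_{t-1})\ge H(X_t\mid U_{[t]})$, since both labels are functions of $U_{[t]}$. Hence

$$J_q(P_{S_{t-1},X_t,S_t})\le I(X_t;U_t\mid U_{[t-1]})+\varepsilon(q)\le I(X_{[t]};U_t\mid U_{[t-1]})+\varepsilon(q).$$

Let $\bar P_n=\frac1{n-1}\sum_{t=2}^nP_{S_{t-1},X_t,S_t}$. By convexity,

$$J_q(\bar P_n)\le\frac n{n-1}F^{(n)}(D)+\varepsilon(q).$$

We now check the constraints. The cost of $\bar P_n$ is at most $nD/(n-1)$, and its $X$-marginal lies in the convex set $\mathcal R$. The two sides of (5b) are the averages of $P_{S_{t-1},X_t}$ and of $P_{S_t,X_{t+1}}$ over $2\le t\le n$. They differ entrywise by at most $1/(n-1)$.

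Pass to a subsequence that attains the lower limit and along which $\bar P_n$ converges. The limit lies in $\mathcal P_N(D)$, and lower semicontinuity of $J_q$ completes the proof. ∎

### C. Proof of Proposition 2

*The policy.* Represent $P_X$ in the form (4), and put $m(x)=P_X(x)+\sum_u\xi(x,u)$. Enlarge $\mathcal S$ by the symbols $(u,0)$, $u\in\mathcal U$, and let $S_0$ be one of them. Given $X_t=x$, generate $S_t$ as follows.

- If $S_{t-1}\notin\mathcal S$, choose $(u,0)$ with probability $\xi(x,u)/m(x)$, and choose $s\in\mathcal S$ with probability $P_{X,S}(x,s)/m(x)$.
- If $S_{t-1}\in\mathcal S$, draw $S_t$ from $P_{S\mid X,S'}(\cdot\mid x,S_{t-1})$.

Where a rule is undefined, choose a fixed element of $\mathcal S$. The action $U_t$ is the first component of $S_t$.

*The cost.* Let $\tau$ be the first time at which $S_t\in\mathcal S$, and put $v_t(x)=\mathbb P[X_t=x,\tau\ge t]$. Then $v_1=P_1$ and $v_{t+1}=v_tA$, where

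$$A(x,\cdot)=\frac1{m(x)}\sum_u\xi(x,u)W(\cdot\mid x,u),$$

with a zero row if $m(x)=0$. Equation (4) says that $m=P_1+mA$. By induction, $\sum_{t\le k}v_t\le m$ for every $k$. Therefore $\mathbb E\tau\le\sum_xm(x)<\infty$ and

$$\mathbb P[X_\tau=x,\ S_\tau=s]\le P_{X,S}(x,s).$$

Both sides sum to one, so equality holds. By (5b) and the strong Markov property, $(S_{\tau+k-1},X_{\tau+k},S_{\tau+k})$ has law $P$ for every $k\ge1$.

Let $\bar P_n$ be the average law of $(S_{t-1},X_t,S_t)$ over $t\in[n]$. The index sets $[n]$ and $\tau+[n]$ differ in at most $2\tau$ elements, so $\|\bar P_n-P\|_1\le2\mathbb E\tau/n$. This proves convergence of the cost.

*The information.* Since the next state is drawn from $W(\cdot\mid X_t,U_t)$, the marginal law of the states and actions is induced by a causal policy. For $Z=U$ and for $Z=S$, the chain rule gives

$$I(X_{[n]}\to Z_{[n]})=H(X_1)+\sum_{t=2}^nH(X_t\mid X_{t-1},U_{t-1})-H(X_{[n]}\mid Z_{[n]}).$$

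As $U_{[n]}$ is a function of $S_{[n]}$, it follows that

$$\begin{aligned}I(X_{[n]}\to U_{[n]})&\le I(X_{[n]}\to S_{[n]})\\&\le\sum_{t=1}^n\big[H(S_t\mid S_{t-1})-H(S_t\mid X_t,S_{t-1})\big]\le n\,I_{\bar P_n}(X;S\mid S').\end{aligned}$$

In the last step, the first entropy is concave in the joint law. The second is linear, because the rule generating $S_t$ does not depend on $t$. Letting $n\to\infty$ finishes the proof. ∎

### D. Proof of Proposition 3

We use the following result [17, Thms. 2.1.1 and 2.5.1, Prop. 2.3.2]. The interior of every convex body $\Omega\subset\mathbb R^r$ carries a smooth function $\Phi$ with positive definite Hessian and the following properties, where $\nu$ depends only on $r$.

- **(B1)** If $\alpha=(v^\top\nabla^2\Phi(z)v)^{1/2}<1$, then $z+v\in\operatorname{int}\Omega$ and
$$(1-\alpha)^2\nabla^2\Phi(z)\preceq\nabla^2\Phi(z+v)\preceq(1-\alpha)^{-2}\nabla^2\Phi(z).$$
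- **(B2)** For all $y\in\Omega$, we have $\nabla\Phi(z)\cdot(y-z)\le\nu$.

*Coordinates.* By John's theorem, $K$ has an affine parametrization $b(z)$, $z\in\Omega$, with $\mathbb B\subseteq\Omega\subseteq r\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Discard symbols that have probability zero throughout $K$. Then

$$b_x(z)=\bar b_x(1+a_x\cdot z),\qquad \bar b_x>0,\quad|a_x|\le1,\quad\sum_x\bar b_xa_x=0.$$

For $f(z)=\mathrm{KL}(b(z)\|\bar b)$, we have

$$\nabla f(z)=\sum_x\bar b_xa_x\log(1+a_x\cdot z),\qquad\nabla^2f(z)=\sum_x\frac{\bar b_x\,a_xa_x^\top}{1+a_x\cdot z}.$$

Relative entropy is at most the $\chi^2$ divergence, so

$$\mathrm{KL}(b(y)\|b(z))\le(y-z)^\top\nabla^2f(z)(y-z). \tag{14}$$

For $0<\delta\le1$, convexity gives

$$z\in(1-\delta)\Omega\quad\Longrightarrow\quad z+\delta\mathbb B\subseteq\Omega\ \text{ and }\ \delta\le1+a_x\cdot z\le1+r. \tag{15}$$

*Ellipsoids.* Fix $\epsilon\in(0,1)$, and put

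$$A(z)=\nabla^2(f+\epsilon\Phi)(z),\qquad E(z)=\{v:v^\top A(z)v\le\epsilon\}.$$

By (B1), $z+E(z)\subseteq\Omega$. For $v\in\frac12E(z)$, both $z\pm2v$ lie in $\Omega$, so $|a_x\cdot v|\le\frac12(1+a_x\cdot z)$. Together with (B1), this yields

$$\tfrac14A(z)\preceq A(z+v)\preceq4A(z),\qquad v\in\tfrac12E(z). \tag{16}$$

*Counting.* Suppose that $z_1,\dots,z_M\in(1-\epsilon)\Omega$ and that the sets $z_i+\frac18E(z_i)$ are disjoint. Each lies in $\frac12z_i+\frac12\Omega\subseteq(1-\epsilon/2)\Omega$. Integrating over them and using (16) gives

$$M\cdot16^{-r}\operatorname{vol}(\mathbb B)\,\epsilon^{r/2}\le\int_{(1-\epsilon/2)\Omega}\sqrt{\det A}. \tag{17}$$

Apart from the origin, the domain of integration is covered by the layers

$$L_k=(1-2^{-k})\Omega\setminus(1-2^{1-k})\Omega,\qquad k\ge1,\quad2^k\le4/\epsilon.$$

Their volumes satisfy $\operatorname{vol}(L_k)\le r2^{-k}\operatorname{vol}(\Omega)$. On $L_k$, (15) and (B2) give

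$$|\nabla f|\le k\log2+\log(1+r),\qquad\epsilon|\nabla\Phi|\le\epsilon\nu2^k\le4\nu.$$

The map $\nabla(f+\epsilon\Phi)$ is injective by strict convexity, and its Jacobian is $A$. A change of variables therefore gives $\int_{L_k}\det A=O_r(k^r)$. By Cauchy–Schwarz,

$$\sum_k\int_{L_k}\sqrt{\det A}\le\sum_k\Big(\operatorname{vol}(L_k)\int_{L_k}\det A\Big)^{1/2}=O_r\Big(\sum_{k\ge1}2^{-k/2}k^{r/2}\Big)=O_r(1).$$

Thus (17) implies $M\le C_r'\epsilon^{-r/2}$.

*Covering.* Take a maximal family as above. Let $y\in\Omega$ and $z=(1-\epsilon)y$. By maximality, $z+\frac18E(z)$ meets some $z_i+\frac18E(z_i)$. Applying (16) at a common point gives $A(z_i)\preceq16A(z)$. Hence $E(z)\subseteq4E(z_i)$ and $z-z_i\in E(z_i)$. Using also (15), we obtain

$$(z-z_i)^\top\nabla^2f(z_i)(z-z_i)\le\epsilon,\qquad(y-z)^\top\nabla^2f(z_i)(y-z)\le r^2\epsilon.$$

The triangle inequality and (14) give $\mathrm{KL}(b(y)\|b(z_i))\le(r+1)^2\epsilon$.

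If $N>C_r'$, take $\epsilon=(C_r'/N)^{2/r}$. Otherwise the single center $\bar b$ suffices, since $\mathrm{KL}(b\|\bar b)\le\log(1+r)$ on $K$. Repeat centers as needed to obtain exactly $N$. ∎

## IV. Examples Attaining the Error Order

This section proves Theorem 2. In our examples, zero cost forces the actions to reproduce a hidden Markov process whose predictor spreads over an $r$-dimensional grid.

### A. The systems

Fix an integer $m\ge2$ and $p\in(0,\frac14]$. The state is $X_t=(Y_t,Z_t)$ with $Z_t\in\{0,\dots,r\}$. Given $Z_{t-1}=z$, the transition is as follows, whatever the action.

- With probability $p$, set $Y_t=(\mathsf{read},z)$ and $Z_t=z$.
- With probability $p$, set $Y_t=\mathsf{idle}$ and $Z_t=z$.
- With probability $1-2p$, draw a *digit* $Y_t=y$ uniformly from $\{0,\dots,m-1\}^r$. Keep $Z_t=z$ with probability $1/m$. Otherwise *redraw* $Z_t$, giving mass $y_i/(r(m-1))$ to each $i\in[r]$ and the remaining mass to $0$.

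The actions range over the alphabet of $Y_t$, and the cost is $\mathbf 1\{u\ne y\}$. There are $r+1$ distinct transition rows, and the read symbols make them linearly independent. The dimension is therefore $r$.

A redraw has probability $(1-2p)(1-1/m)\ge\frac14$ and makes the new state independent of the past. The chain thus has a unique stationary law, which we take as $P_1$.

Extend the stationary chain to all integer times. Write $\mathbf Y=(Y_t)_{t\le0}$, and let $\bar H=H(Y_1\mid\mathbf Y)$ be the entropy rate. The policy $U_t=Y_t$ shows that $D_{\min}=0$ and $F(D)\le\bar H$. By right-continuity of $F_N$,

$$\Gamma_N\ge\Delta:=F_N(0)-\bar H.$$

### B. Reduction to quantization

By (5b), an optimizer for $F_N(0)$ defines a stationary Markov chain $(X_t,S_t)_{t\in\mathbb Z}$, in which $S_t$ is generated from $(X_t,S_{t-1})$. The first component of $S_t$ equals $Y_t$. Hence

$$F_N(0)=H(Y_1\mid S_0)+I(Z_1;S_1\mid Y_1,S_0).$$

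Put $\iota=I(Z_0;S_0\mid\mathbf Y)$. Since $S_1$ is independent of $\mathbf Y$ given $(X_1,S_0)$,

$$\begin{aligned}I(Z_1;S_1\mid Y_1,S_0)&\ge I(Z_1;S_1\mid Y_1,\mathbf Y,S_0)\\&=I(Z_1;S_0,S_1\mid Y_1,\mathbf Y)-I(Z_1;S_0\mid Y_1,\mathbf Y)\\&\ge\iota-I(Z_1;S_0\mid Y_1,\mathbf Y),\end{aligned}$$

where the last step uses stationarity. Also,

$$H(Y_1\mid S_0)-\bar H=I(Y_1;\mathbf Y\mid S_0)-I(Y_1;S_0\mid\mathbf Y).$$

Adding these relations gives

$$\Delta\ge I(Y_1;\mathbf Y\mid S_0)+\iota-I(X_1;S_0\mid\mathbf Y). \tag{18}$$

Let $R$ indicate a redraw at time $1$. It is independent of the past. Given $R=1$, the state $X_1$ is also independent of the past. Given $R=0$, it depends on the past only through $Z_0$. By data processing,

$$I(X_1;S_0\mid\mathbf Y)\le I(X_1;S_0\mid\mathbf Y,R)\le\tfrac34\iota.$$

Consequently, (18) implies

$$\Delta\ge\tfrac13\big[I(Y_1;\mathbf Y\mid S_0)+I(Y_1;S_0\mid\mathbf Y)\big]\ge\tfrac1{12}\,\mathbb E\big\|P_{Y_1\mid S_0}-P_{Y_1\mid\mathbf Y}\big\|_1^2.$$

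For the second inequality, compare each conditional law with $P_{Y_1\mid S_0,\mathbf Y}$ by Pinsker's inequality, and then use the triangle inequality.

Define vectors in $\mathbb R^r$ by $\beta_t(i)=\mathbb P[Z_t=i\mid(Y_k)_{k\le t}]$ and $\hat\beta_s(i)=\mathbb P[Z_0=i\mid S_0=s]$. Keeping only the read symbols gives

$$\Delta\ge\frac{p^2}{12}\,\mathbb E\|\beta_0-\hat\beta_{S_0}\|_\infty^2. \tag{19}$$

### C. Proof of Theorem 2

An idle symbol leaves $\beta_t$ unchanged. A digit $y$ gives $\beta_t=\beta_{t-1}/m+y/(rm)$.

Choose $j$ with $m^{jr}\ge2N$, and put $L=m^j$. Consider the event that $Y_0=\mathsf{idle}$ and that $Y_{-1},\dots,Y_{-j}$ are digits. It has probability $p(1-2p)^j$. Conditionally on this event and on all earlier symbols,

$$\beta_0=m^{-j}\beta_{-j-1}+\frac1r\sum_{i=1}^jm^{-i}Y_{-i}$$

is uniform on a cubic grid with $L^r$ points and spacing $1/(rL)$. On the same event, $\hat\beta_{S_0}$ belongs to a fixed set of at most $N$ points, because $S_0\in\{\mathsf{idle}\}\times[N]$.

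Let $k=\lfloor L(2N)^{-1/r}\rfloor\ge1$. An open cube of side $k/(rL)$ contains at most $k^r\le L^r/(2N)$ grid points. At least half of the grid is therefore at distance at least

$$\frac k{2rL}\ge\frac{(2N)^{-1/r}}{4r}$$

from all $N$ points. By (19),

$$\Gamma_N\ge\frac{p^3(1-2p)^j}{384\,r^2}\,(2N)^{-2/r}.$$

For part 1, take $p=\frac14$, $j=1$, and $m=\lceil(2N)^{1/r}\rceil$.

For part 2, fix $m=2$ and choose $p\in(0,\frac14]$ with $1-2p\ge2^{-r\eta}$. For each $N$, take $j=\lceil r^{-1}\log_2(2N)\rceil$. Then $(1-2p)^j\ge\frac12(2N)^{-\eta}$, which gives the claim. ∎

## V. Lazy Kernel Families

### A. A common refresh law

We prove part 1 of Theorem 3. The objective in (11) equals $H(X^+\mid X,U)-H(X\mid X^+,U)$, so it is convex in $P_{X,U}$.

Let $P\in\mathcal P_N(D)$, and generate $X^+$ from $(X,U)$ using $W$. Constraint (5b) says that $(S,X^+)$ and $(S',X)$ have the same law. Hence $P_{X^+}=P_X$ and

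$$I(X;S\mid S')\ge H(X^+\mid S)-H(X\mid S)\ge H(X^+\mid U)-H(X\mid U).$$

The second inequality is the data-processing bound $I(S;X^+\mid U)\le I(S;X\mid U)$. By Theorem 1, $F(D)$ is at least the minimum in (11).

Conversely, take a feasible law in (11). Write $p_u=P_U(u)$ and $\pi_u=P_{X\mid U=u}$, and let $\omega$ be the distribution proportional to $p_u(1-\lambda_u)$. The constraint $P_{X^+}=P_X$ says that $Q=\sum_u\omega_u\pi_u$. Define

$$P(u',x,u)=p_{u'}\big[\lambda_{u'}\mathbf 1\{u=u'\}+(1-\lambda_{u'})\omega_u\big]\pi_u(x).$$

This law has the prescribed marginal $P_{X,U}$. It also has $P_{X\mid U'=u'}=\lambda_{u'}\pi_{u'}+(1-\lambda_{u'})Q$, so (5b) holds. Since $X$ is independent of $U'$ given $U$,

$$I(X;U\mid U')=H(X^+\mid U)-H(X\mid U).$$

To check (5c), run the memoryless policy $P_{U\mid X}$, extended arbitrarily off the support of $P_X$. Its state chain has stationary law $P_X$, and every transition row dominates $(1-\max_u\lambda_u)Q$. Thus $P_{X_t}\to P_X$, and $P_X\in\mathcal R$ by closedness. The minimum in (11) is therefore at least $F_1(D)\ge F(D)$. ∎

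### B. A binary system with infinitely many phase transitions

We prove part 2 of Theorem 3. For the system (12), $D_{\min}=0$. The set $\mathcal R$ is the whole simplex, because $\xi(0,0)$ and $\xi(1,1)$ move mass in opposite directions.

Identify a belief with the probability of state $1$, and put $\theta=\frac15$. Action $1$ resets the belief to $0$. Action $0$ maps it by

$$Tb=\frac{b+\theta}2.$$

Without new information, the beliefs after a reset are $b_j=T^j0=\theta(1-2^{-j})$, $j\ge0$. The optimal policies below wait until this sequence reaches a threshold $a$, and only then start to communicate.

Let $g(b)=H(Tb)-H(b)$. By concavity, $Tb(1-Tb)\ge\frac12b(1-b)$, so

$$g''(b)=\frac1{b(1-b)}-\frac1{4\,Tb(1-Tb)}>0.$$

For $0<a\le\theta$ and a cost multiplier $\gamma$, define

$$\phi_a(b)=g(b)-g(a)-g'(a)(b-a),\qquad\Psi(a)=\sum_{j:\,b_j<a}\phi_a(b_j),$$

$$\mathcal E(\gamma,a)=\log\big(1+e^{3\gamma+2g'(a)}\big)-\tfrac45\gamma-\Psi(a)-\phi_a(\theta),\qquad z(\gamma,a)=\frac1{1+e^{-3\gamma-2g'(a)}}.$$

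**Proposition 4 (Supporting lines).** *Suppose that $0<a<\theta$, $\gamma>0$, $\mathcal E(\gamma,a)=0$, and $z(\gamma,a)>\theta$. Then*

$$F(D)+\gamma D\ge\rho:=\gamma\theta-\phi_a(\theta)\qquad\text{for all }D>0, \tag{20}$$

*with equality for some $D>0$.*

The proof is in the Appendix. We now follow these lines as $a\uparrow\theta$.

*Solving for the multiplier.* We have $\partial_a\phi_a(b)=g''(a)(a-b)$ and $(a-b_j)^+\le\theta2^{-j}$. Termwise differentiation shows that $\Psi$ is $C^1$ on $(0,\theta]$, with

$$\Psi'(a)=g''(a)\Sigma(a),\qquad\Sigma(a)=\sum_{j\ge0}(a-b_j)^+.$$

Consequently,

$$\partial_\gamma\mathcal E=3z-\tfrac45,\qquad\partial_a\mathcal E=g''(a)M,\qquad M:=2z+\theta-a-\Sigma(a). \tag{21}$$

At $a=\theta$, we have $g(\theta)=0$, $2g'(\theta)=\log\frac14$, and $\Sigma(\theta)=2\theta$. The sum $\sum_jg(b_j)$ telescopes to $H(\theta)$. Thus $\Psi(\theta)=H(\theta)+2\theta g'(\theta)=\log\frac54$, and

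$$\mathcal E(\gamma,\theta)=\log\frac{4+e^{3\gamma}}5-\frac45\gamma.$$

This function is strictly convex, vanishes at $0$ with slope $-\frac15$, and tends to infinity. It therefore has a positive root $\gamma_0$ at which its slope is positive. By (21), at $(\gamma_0,\theta)$ we have $z>\frac4{15}>\theta$ and $M=2(z-\theta)>0$.

Extend $\Psi$ beyond $\theta$ by its tangent line and apply the implicit function theorem. We obtain a $C^1$ function $\gamma(a)$ on some interval $[a_0,\theta]$, with $a_0<\theta$, such that the hypotheses of Proposition 4 hold for $a<\theta$ and

$$\gamma'(a)=-\frac{g''(a)}{\kappa(a)}<0,\qquad\kappa(a):=\frac{3z-\frac45}M>0.$$

Here $z$ and $M>0$ are evaluated along the curve $(\gamma(a),a)$.

*The contact points.* Write $\rho(a)$ for the constant in (20), and let $d(a)$ be a point of equality. For $a\in(a_0,\theta)$, the function

$$\tilde a\mapsto F(d(a))+\gamma(\tilde a)\,d(a)-\rho(\tilde a)$$

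is nonnegative and vanishes at $\tilde a=a$. Its derivative therefore vanishes there. Since $\rho'(a)=\theta\gamma'(a)+g''(a)(\theta-a)$, we get

$$d(a)=\theta-(\theta-a)\kappa(a). \tag{22}$$

The function $\Sigma$ is continuous and piecewise linear below $\theta$. Its slope is $O(\log\frac1{\theta-a})$ and increases by $1$ at each $b_j$. The function $z$ is $C^1$ up to $\theta$. Hence the one-sided derivatives

$$d'_\pm(a)=\kappa(a)-(\theta-a)\kappa'_\pm(a)$$

tend to $\kappa(\theta)>0$ as $a\uparrow\theta$. After increasing $a_0$, they are positive, so $d$ is continuous and strictly increasing on $(a_0,\theta)$. At each $b_j$ in this interval,

$$d'_+(b_j)-d'_-(b_j)=-\frac{(\theta-b_j)\,\kappa(b_j)}{M(b_j)}\ne0. \tag{23}$$

By (20), the difference quotient of $F$ between $d(a)$ and $d(\tilde a)$ lies between $-\gamma(a)$ and $-\gamma(\tilde a)$. Therefore $F'(d(a))=-\gamma(a)$. The one-sided derivatives of $F'$ at $d(b_j)$ are

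$$-\frac{\gamma'(b_j)}{d'_\pm(b_j)},$$

and they differ by (23). This gives infinitely many points of $(0,\frac15)$ at which $F$ is not twice differentiable.

*No constant-size formula.* The real field with exponentiation is o-minimal [20]. In an o-minimal expansion of the real field, every definable function on an interval is $C^2$ outside a finite set [22, Ch. 7, §3]. Hence $F$ has no constant-size formula. ∎

## VI. Conclusion

For finite controlled Markov systems and costs above the minimum, the rate-cost function is the limit of single-letter convex programs. The STIC formula of [1] is the case of dimension zero. In dimension $r\ge1$, these programs reach accuracy $\delta$ with an auxiliary alphabet of size $O_r(\delta^{-r/2})$, and this order is necessary in the worst case. An exact convex formula survives for lazy kernels with a common refresh law. With two refresh laws, even a binary system can have no constant-size formula.

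Several questions remain. Our lower bound for a fixed system loses an arbitrarily small amount in the exponent, and we have not shown that this loss can be removed. We have also not classified the kernels that admit exact formulas for all costs, nor treated infinite alphabets. The alphabet-free constant in (9) suggests finite-rank kernels on general state spaces as a next case.

## Appendix: Proof of Proposition 4

*A potential function.* Write $z=z(\gamma,a)$ and $\sigma=2(\gamma+g'(a))$. Let $\phi_a^-(b)=\phi_a(b)\mathbf 1\{b<a\}$, and define

$$h(b)=\sigma b+\sum_{j\ge0}\phi_a^-(T^jb),\qquad w(b)=H(b)+h(b).$$

The number of nonzero terms is bounded uniformly in $b$, because $T^jb\ge b_j\to\theta>a$. The function $\phi_a^-$ is convex and continuous on $[0,1]$, and $C^1$ on $(0,1)$. The same is therefore true of $h$. Moreover, $h(b)=\sigma b$ on $[a,1]$, and $w(0)=\Psi(a)$.

The function $w$ is concave. Indeed, on an interval where $k=\min\{j:T^jb\ge a\}$ is constant, the terms $g(T^jb)$ telescope, so $w(b)$ is $H(T^kb)$ plus an affine function. These concave pieces join with matching derivatives.

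For a posterior $\pi$, the expected costs of the two actions are $c_0(\pi)=\pi$ and $c_1(\pi)=1-\pi$. The next predictors are $T_0\pi=T\pi$ and $T_1\pi=0$. We claim that

$$\gamma c_u(\pi)+w(T_u\pi)-w(\pi)\ge\rho, \tag{24}$$

with equality if $u=0$ and $\pi\le a$, or if $u=1$ and $\pi=z$.

For $u=0$, the left-hand side equals

$$\gamma\pi+g(\pi)+\frac\sigma2(\theta-\pi)-\phi_a^-(\pi)=\rho+\phi_a(\pi)-\phi_a^-(\pi),$$

which proves the claim because $\phi_a\ge0$.

For $u=1$, the concave function $\gamma\pi+w(\pi)$ agrees with $(\gamma+\sigma)\pi+H(\pi)$ on $[a,1]$. Its derivative vanishes at $z>a$, so its global maximum is $\log(1+e^{\gamma+\sigma})$. The left-hand side of (24) is thus minimized at $z$, with value

$$\gamma+\Psi(a)-\log(1+e^{\gamma+\sigma})=\rho-\mathcal E(\gamma,a)=\rho.$$

*The lower bound.* For any causal policy, let $B_t=\mathbb P[X_t=1\mid U_{[t-1]}]$ and $\Pi_t=\mathbb P[X_t=1\mid U_{[t]}]$. Then $B_{t+1}=T_{U_t}\Pi_t$. Since $\mathbb E[\Pi_t\mid U_{[t-1]}]=B_t$ and $h$ is convex,

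$$\begin{aligned}I(X_{[n]}\to U_{[n]})&\ge\sum_{t=1}^n\mathbb E[H(B_t)-H(\Pi_t)]\ge\sum_{t=1}^n\mathbb E[w(B_t)-w(\Pi_t)]\\&\ge\sum_{t=1}^n\mathbb E[w(T_{U_t}\Pi_t)-w(\Pi_t)]-2\|w\|_\infty.\end{aligned}$$

Add $\gamma$ times the total cost, apply (24), divide by $n$, and let $n\to\infty$. This proves (20).

*Equality.* Let $k=\min\{j:b_j\ge a\}\ge1$. Use the following $k+2$ memory states, viewed as elements of $\mathcal U\times[k+1]$.

| State $s$ | Action | Posterior $\pi_s$ | Next predictor $\hat b_s$ |
|---|---|---|---|
| $\mathsf r$ | $1$ | $z$ | $0$ |
| $j\in\{0,\dots,k-1\}$ | $0$ | $b_j$ | $b_{j+1}$ |
| $*$ | $0$ | $a$ | $Ta$ |

The transitions $\mathsf r\to0\to\cdots\to k-1$ are deterministic. From $k-1$ and from $*$, move to $*$ or $\mathsf r$ with probabilities chosen so that

$$\mathbb E[\pi_S\mid S']=\hat b_{S'}. \tag{25}$$

This is possible because $b_k$ and $Ta$ lie in $[a,\theta)\subset[a,z]$. The deterministic transitions also satisfy (25).

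Let $(S',S)$ be one step of a stationary version of this chain, and let $X$ be $\mathrm{Bernoulli}(\pi_S)$ given $(S',S)$. Stationarity and (25) give (5b), and (5c) is automatic. The cost $d$ is positive, since $*$ or $\mathsf r$ has positive probability and $0<a<z<1$.

Because $h$ is affine on $[a,1]$, we have $\mathbb Eh(\pi_S)=\mathbb Eh(\hat b_{S'})$. Therefore

$$I(X;S\mid S')=\mathbb E[H(\hat b_{S'})-H(\pi_S)]=\mathbb E[w(\hat b_S)-w(\pi_S)]=\rho-\gamma d,$$

where the last step holds because every row of the table is an equality case of (24). Theorem 1 now gives $F(d)\le\rho-\gamma d$, so equality holds in (20) at $D=d$. ∎
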